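# A Critical Exponent for $L^p$ Simultaneous Approximation by Neural Networks with One Hidden Layer and One Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider networks whose $n$ hidden units share one fixed threshold, with unrestricted weights and coefficients. We estimate the worst-case $L^p$ error in approximating a derivative $D^mf$ of smoothness $\alpha$ on the standard simplex of $R^s$, $s\ge2$. The activation function is smooth and bounded, and its derivatives satisfy a mild quantitative non-degeneracy condition near the threshold. If $|m|>s/p$, the error for every such activation lies between $c(n\log n)^{-\alpha/s}$ and $Cn^{-\alpha/s}$. If $|m|<s/p$, one strictly increasing activation of this kind attains the order $n^{-\alpha/(s-1)}$, which is the best possible. On the unit ball the transition occurs at $|m|=1/p$. The borderline cases are left open. For GELU, softplus and other standard activations, the lower bound holds for all $m$ and $p$ at almost every threshold.

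**Key words:** neural network; simultaneous approximation; fixed threshold; lower bound; critical exponent

## 1 Introduction

When a neural network has to reproduce the derivatives of a function, a basic question is how much can be gained by a good choice of its activation function. We study this question for the networks

$$N(x)=\sum_{j=1}^{n}c_j\varphi(w_j\cdot x+\theta),\quad x\in R^s, \tag{1.1}$$

where $c_j\in R$ and $w_j\in R^s$ are arbitrary, and the threshold $\theta$ is fixed in advance. Cao, Li and Xu [1], continuing work of Li [2], used such networks for $L^p$ simultaneous approximation on the simplex. They showed that $r-m+1$ units approximate the $m$-th derivative of a univariate polynomial of degree $r$ arbitrarily well. They also stated an error bound of order $n^{-\alpha/4}$ for $D^mf\in Lip(\alpha)$.

Two orders are known for smoothness $\alpha$ (see the survey [3]). Mhaskar [4] obtained $n^{-\alpha/s}$ with one threshold, and this is optimal if the parameters depend continuously on $f$ [5]. For unrestricted parameters, lower bounds matching up to logarithms are known when the activation has an algebraic structure, as the logistic function and piecewise polynomials do [6,7]. The VC-dimension bounds for Pfaffian activations [8] do not give the matching exponent. For a general activation, the available lower bound is the ridge function bound $n^{-\alpha/(s-1)}$ [9,10]. Maiorov and Pinkus [11] attained it with a special sigmoid and unbounded thresholds. Related constructions in Sobolev norms appear in Ref.[12].

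In this paper we determine which order is the limit for Eq.(1.1). The answer depends on the norm and on the domain. For bounded activations that are regular at $\theta$ in the sense of Section 3, the best exponent on the simplex of dimension $s\ge2$ is

$$\frac{\alpha}{s-1}\quad\text{if }|m|<\frac sp,\qquad\qquad \frac{\alpha}{s}\quad\text{if }|m|>\frac sp .$$

On the ball, $s/p$ is replaced by $1/p$. The lower bound needs no bound on the parameters, no continuity of their selection, and no analyticity of $\varphi$. To our knowledge, neither this bound nor the transition was known. We also show that the count $r-m+1$ of Ref.[1] is exact on $[0,1]$ when $m>1/p$, for every bounded smooth activation with no vanishing derivative at $\theta$.

The main tool is a univariate inequality that is uniform in the weights. It lets us replace the activation by a spline, to which the sign counting of Warren [13] applies. The construction below the critical exponent adapts the idea of Ref.[11], which is to store a dense sequence of functions in the activation.

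## 2 An Inequality for Univariate Networks

Write $\langle y\rangle=\max(1,|y|)$. For $\beta\ge0$ and $h\in C^k(R)$, put

$$[h]_{k,\beta}=\max_{0\le i\le k}\ \sup_{y\in R}\ \langle y\rangle^{i+\beta}|h^{(i)}(y)|.$$

For a real measure $\mu=\sum_jb_j\delta_{y_j}$, write $\mu(h)=\sum_jb_jh(y_j)$.

Given $n$, let $\rho\in C^n(R)$ be the even function that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has derivative proportional to $(y-1)^n(2-y)^n$ on $[1,2]$. Markov's inequality gives $|\rho^{(k)}|\le(Cn^2)^k$ for $k\le n$.

**Theorem 2.1.** Let $n\ge2$ and $\beta\ge0$. Suppose $g\in C^{2n}(R)$, $[g]_{2n,\beta}\le M$, and $|g^{(k)}(0)|\ge1/M$ for $0\le k<n$. Then every $\mu$ with at most $n$ atoms and every $h\in C^{n-1}(R)$ with $[h]_{n-1,\beta}<\infty$ satisfy

$$|\mu(h)|\le(nM)^{Cn^3}\,[h]_{n-1,\beta}\ \sup_{0<t\le1}t^\beta|\mu(g(t\,\cdot))|, \tag{2.1}$$

where $C$ depends only on $\beta$.

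**Proof.** Note that $M\ge1$, and put $\Lambda=(nM)^{n^2}$.

*Step 1: atoms in $[-1,1]$.* Let $\nu$ have at most $n$ atoms, all in $[-1,1]$, and set $\|\nu\|=\max_{k<n}|\nu(z^k)|$. Interpolate $h$ at the atoms in Newton's form. The $k$-th divided difference is at most $\max|h^{(k)}|/k!$, and the coefficients of the $k$-th Newton polynomial have absolute sum at most $2^k$. Hence

$$|\nu(h)|\le e^2\|\nu\|\max_{k<n}\max_{[-1,1]}|h^{(k)}|. \tag{2.2}$$

Let $F(u)=\nu(g(u\,\cdot))$. Applying (2.2) to $z^ng^{(n)}(uz)$ gives $|F^{(n)}(u)|\le e^2(n+1)^nM\|\nu\|$ on $[0,1]$. Since $F^{(k)}(0)=g^{(k)}(0)\nu(z^k)$, some $k<n$ has $|F^{(k)}(0)|\ge\|\nu\|/M$.

The coefficients of a polynomial of degree less than $n$ are at most $C^n$ times its maximum modulus on $[1/2,1]$. Apply this to the Taylor polynomial of $F(\eta\,\cdot)$, where $0<\eta\le1$. We obtain

$$\max_{[\eta/2,\eta]}|F|\ge\frac{\|\nu\|\eta^{n-1}}{n!}\Big(\frac{1}{C^nM}-e^2(n+1)^nM\eta\Big).$$

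Choose $\eta$ so that the second term in the bracket is half of the first. Then

$$|\nu(g(u\,\cdot))|\ge\Lambda^{-C}\|\nu\|\quad\text{for some }u\in[\Lambda^{-C},1]. \tag{2.3}$$

*Step 2: separation of scales.* Arrange $1,\langle y_1\rangle,\dots,\langle y_n\rangle$ in increasing order, and cut the list wherever the ratio of two neighbours exceeds $2$. This gives at most $n+1$ groups. If $X_i$ and $Y_i$ are the least and greatest members of the $i$-th group, then

$$X_1=1,\qquad Y_i\le2^nX_i,\qquad X_{i+1}>2Y_i.$$

Split $\mu=\sum_i\mu_i$ accordingly. Let $\nu_i$ be the image of $\mu_1+\dots+\mu_i$ under $y\mapsto y/Y_i$, and put $A_i=Y_i^{-\beta}\|\nu_i\|$.

Set $h_1=h$, and $h_i(y)=(1-\rho(2y/X_i))h(y)$ for $i\ge2$. Then $\mu_i(h)=\nu_i(h_i(Y_i\,\cdot))$. On the support of $h_i$ we have $\langle y\rangle\ge2^{-n-1}Y_i$. So (2.2) and Leibniz's rule give

$$|\mu_i(h)|\le\Lambda^CA_i[h]_{n-1,\beta}. \tag{2.4}$$

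*Step 3: descent from the largest scale.* Denote the supremum in (2.1) by $\Omega$. For $0<t\le1$ we have $\langle ty\rangle\ge t\langle y\rangle$, and so $[g(t\,\cdot)]_{n-1,\beta}\le Mt^{-\beta}$. Take $u$ from (2.3) for $\nu_i$, and put $t=u/Y_i$. By (2.4),

$$\Lambda^{-C}\|\nu_i\|\le\Big|\mu(g(t\,\cdot))-\sum_{l>i}\mu_l(g(t\,\cdot))\Big|\le t^{-\beta}\Big(\Omega+M\Lambda^C\sum_{l>i}A_l\Big).$$

Since $t^{-\beta}\le\Lambda^CY_i^\beta$, this yields $A_i\le\Lambda^C(\Omega+\sum_{l>i}A_l)$. Downward induction gives $\sum_iA_i\le(1+\Lambda^C)^{n+1}\Omega$. Summing (2.4) over $i$ proves (2.1). $\square$

## 3 A Smoothing Operator Defined on Simplex and Ball

From now on $S$ is either the simplex $T=\{x\in R^s:x_i\ge0,\ \sum_ix_i\le1\}$ or the closed Euclidean unit ball $B$. Put

$$d=s\quad\text{if }S=T,\qquad\qquad d=1\quad\text{if }S=B.$$

Let $1\le p\le\infty$, with $d/\infty=0$, and let $\|\cdot\|_p$ be the norm of $L^p(S)$. We fix a multi-index $m$ and write $\ell=|m|$ for its order. Positive constants $c,C$ may depend on $\varphi$, $\theta$ and the fixed indices, but not on $n$ or on the parameters of a network.

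We use two hypotheses on the activation.

**(H1)** $\varphi\in C^\infty(R)$, and $\varphi^{(k)}(\theta)\ne0$ for all $k\ge0$.

**(H2)** For a given $\gamma\in R$, there are Laurent polynomials $P_\pm$, possibly zero, such that $\varphi(\theta+t)=P_\pm(t)+O(|t|^\gamma)$ as $t\to\pm\infty$.

Thus (H2) holds with $\gamma=0$ if $\varphi$ is bounded, and with $\gamma=1$ if $\varphi'$ is bounded. Under (H1), define

$$\Gamma_n=\max_{k\le3n}\ \max\Big\{\frac1{|\varphi^{(k)}(\theta)|},\ \max_{|t-\theta|\le1}|\varphi^{(k)}(t)|\Big\},\qquad L=L_n=n+\log\Gamma_n\ \ge n.$$

We call $\varphi$ *regular at $\theta$* if (H1) holds and $\log\Gamma_n$ grows at most polynomially in $n$. This growth condition involves only the values of $\varphi$ on $[\theta-1,\theta+1]$.

The number $d$ measures how strongly a sum of ridge functions $g_j(u_j\cdot x)$ can concentrate at the origin.

**Lemma 3.1.** If $G$ is a sum of $n$ continuous ridge functions and $0<t\le1$, then

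$$\int_S|G(tx)|\,dx\le C4^nt^{-d/p}\|G\|_p.$$

**Proof.** Hölder's inequality gives the bound $Ct^{-s/p}\|G\|_p$. This suffices unless $S=B$, $s\ge2$ and $t<1/2$.

In that case write $G(x)=\sum_jg_j(u_j\cdot x)$ with unit vectors $u_j$. Choose independently $X$ uniformly in $tB$, and $h_j$ uniformly in the ball of radius $1/(2n)$ about the origin in $u_j^\perp$. The mixed difference with steps $h_1,\dots,h_n$ annihilates $G$, so

$$|G(X)|\le\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\Big|G\Big(X+\sum_{j\in I}h_j\Big)\Big|.$$

The density of $X+h_j$ is at most $Ct^{-s}(nt)^{s-1}=Cn^{s-1}/t$. Adding further independent vectors preserves this bound, and all the points lie in $B$. Hence $\mathbb E|G(X)|\le2^n(Cn^{s-1}/t)^{1/p}\|G\|_p$. $\square$

We now define the operator. Fix an integer $J\ge0$ such that all exponents occurring in $P_\pm$ lie in $[\ell-J,\ell+J-1]$, taking $J=0$ if $P_\pm=0$. Let

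$$\pi(z)=\prod_{k=-J}^{J-1}(1-2^kz)=\sum_{i=0}^{2J}e_iz^i,\qquad e_0=1.$$

Then $\pi(2^{-k})=0$ for $-J\le k<J$, and $\pi(2^{-k})>1/4$ for $k\ge J$.

Let $n\ge2$. Rescaling the Gevrey function $\exp(-1/t-1/(1-t))$ gives a smooth $\kappa\ge0$, supported in $[1-L^{-2},1]$, with

$$\int\kappa=1,\qquad|\kappa^{(k)}|\le(CL^2(k+1)^2)^{k+1}\quad(k\ge0).$$

For a function $G$ of one or several variables, set

$$UG(x)=\sum_{i=0}^{2J}e_i\int G(2^{-i}tx)\kappa(t)\,dt. \tag{3.1}$$

Clearly $\|UG\|_1\le C\|G\|_p$.

**Theorem 3.2.** Assume (H1), (H2) and $\ell-\gamma>d/p$. For all large $n$ there is a continuous piecewise polynomial $Q$, with at most $L^{30}$ knots and degree at most $L^{30}$, with the following property. For all $b_j\in R$ and $w_j\in R^s$, the function $G(x)=\sum_{j=1}^nb_j\varphi^{(\ell)}(w_j\cdot x+\theta)$ satisfies

$$\Big\|UG-\sum_{j=1}^nb_jQ(w_j\cdot x)\Big\|_1\le e^{-L}\|G\|_p. \tag{3.2}$$

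**Proof.** Put $\psi(t)=\varphi(\theta+t)$ and $\sigma=U\psi^{(\ell)}$, so that $UG(x)=\sum_jb_j\sigma(w_j\cdot x)$. Let $\tau=\ell-\gamma$, fix $\beta_0\in(d/p,\tau)$, and put $\beta=J+\beta_0$.

*Step 1: the smoothed activation.* We have

$$\sigma^{(k)}(0)=\psi^{(\ell+k)}(0)\,\pi(2^{-k})\int t^k\kappa(t)\,dt.$$

Hence $\sigma(y)=y^Jg(y)$ with $g$ smooth. By Taylor's formula, $g^{(k)}(0)=k!\,\sigma^{(J+k)}(0)/(J+k)!\ne0$, and $\max_{[-1,1]}|g^{(k)}|\le\max_{[-1,1]}|\sigma^{(J+k)}|$.

The Laurent polynomials cancel in $\Psi(t)=\sum_ie_i2^{i\ell}\psi(2^{-i}t)$, so $|\Psi(t)|\le C\langle t\rangle^\gamma$. Also $\sigma(y)=\int\Psi^{(\ell)}(ty)\kappa(t)\,dt$. For $y\ne0$, integration by parts gives

$$\sigma^{(k)}(y)=(-y)^{-\ell-k}\int\Psi(ty)\,(t^k\kappa(t))^{(\ell+k)}\,dt.$$

Leibniz's rule then shows, with $C$ independent of $k$, that

$$|g^{(k)}(y)|\le(CL^2(k+1)^2)^{k+\ell+1}|y|^{-J-\ell-k}\langle y\rangle^\gamma\qquad(k\ge0,\ y\ne0). \tag{3.3}$$

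For $n\ge\ell+J$, these facts imply

$$[g]_{2n,J+\tau}\le e^{CL^2},\qquad|g^{(k)}(0)|\ge e^{-CL^2}\quad(k<n). \tag{3.4}$$

*Step 2: the spline.* Let $A=\lceil L^9\rceil$ and $\delta=L^{-21}$. Let $Y$ be an integer power of $1+\delta$ in $[e^{L^7},2e^{L^7}]$. Take the knots $\pm(1+\delta)^i$, with modulus running from $1/Y$ to the first value beyond $2Y$.

Define $q_0$ by two-point Hermite interpolation of $g$ between consecutive knots. Use $n$ conditions at each end of $[-1/Y,1/Y]$, and $A$ conditions at each end of every other interval. Then $q_0\in C^{n-1}$.

Let $k<n$. On the central interval, Rolle's theorem and (3.4) give

$$|(g-q_0)^{(k)}|\le(2/Y)^{2n-k}e^{CL^2}\le e^{-cL^7}.$$

On an interval $\pm[a,(1+\delta)a]$, the error is at most $(\delta a)^{2A-k}\max|g^{(2A)}|$. By (3.3), on such an interval

$$\langle y\rangle^{k+\beta}|(g-q_0)^{(k)}(y)|\le(C\delta L^2A^2)^{2A}\,Y^{Cn}\le(C/L)^{2A}e^{CL^8}\le e^{-L^9}.$$

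Put $q=\rho(\cdot/Y)q_0$, extended by zero. Then

$$g-q=\rho(\cdot/Y)(g-q_0)+(1-\rho(\cdot/Y))g.$$

Multiplication by either cut-off increases $[\,\cdot\,]_{n-1,\beta}$ by a factor at most $(Cn^2)^n$. In the second term, (3.4) supplies the factor $Y^{\beta_0-\tau}e^{CL^2}$. Therefore

$$[g-q]_{n-1,\beta}\le e^{-cL^7}. \tag{3.5}$$

Set $Q(y)=y^Jq(y)$. It has $O(L^{28})$ knots and degree $O(L^9)$.

*Step 3: the estimate along rays.* Fix $x\in S$, and put $y_j=w_j\cdot x$ and $\mu=\sum_jb_jy_j^J\delta_{y_j}$. Then $\mu(g(t\,\cdot))=t^{-J}UG(tx)$. From (3.1), for $0<t\le1$,

$$t^\beta|\mu(g(t\,\cdot))|=t^{\beta_0}|UG(tx)|\le CL^2G^*(x),\qquad G^*(x)=\int_0^1u^{\beta_0-1}|G(ux)|\,du.$$

Theorem 2.1, together with (3.4) and (3.5), gives

$$\Big|UG(x)-\sum_jb_jQ(w_j\cdot x)\Big|=|\mu(g-q)|\le e^{CL^5-cL^7}G^*(x).$$

Since $\beta_0>d/p$, Lemma 3.1 gives $\int_SG^*\le C4^n\|G\|_p$. This proves (3.2). $\square$

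## 4 Main Results and Their Proofs

Let $\mathcal N_n$ be the set of networks (1.1). For $\alpha>0$ put

$$\|g\|_{\alpha,p}=\|g\|_{L^p(R^s)}+\sup_{h\ne0}\|h\|^{-\alpha}\|\Delta_h^{\lceil\alpha\rceil}g\|_{L^p(R^s)}.$$

For $\alpha\le1$ this is the norm of the class $Lip(\alpha)$ in $L^p$. The quantity to be estimated is

$$E_n=\sup_{\|D^mf\|_{\alpha,p}\le1}\ \inf_{N\in\mathcal N_n}\|D^mN-D^mf\|_p.$$

We first recall two essentially known bounds, with short derivations in this notation.

Under (H1), Mhaskar's argument [4] gives

$$E_n\le Cn^{-\alpha/s}. \tag{4.1}$$

Indeed, let $P$ have degree at most $k$, and take $\binom{k+s}{s}$ points $v_j$ unisolvent for that degree. Solve

$$\sum_jc_jv_j^\nu=\delta^{-|\nu|}D^\nu P(0)/\varphi^{(|\nu|)}(\theta),\qquad|\nu|\le k.$$

Then $c_j=O(\delta^{-k})$, and $\sum_jc_j\varphi(\delta v_j\cdot x+\theta)\to P$ with all derivatives on $S$ as $\delta\to0$. By Jackson's theorem, $D^mf$ is within $Ck^{-\alpha}\|D^mf\|_{\alpha,p}$ of a polynomial of degree $k$ in $L^p(S)$. This proves (4.1).

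For $s\ge2$ and every $\varphi\in C^\ell(R)$,

$$E_n\ge cn^{-\alpha/(s-1)}. \tag{4.2}$$

To see this, let $r=\lceil\alpha\rceil+1$ and fix a ball inside $S$. By Theorem 1.1 of Ref.[10], some $g$ of norm at most $1$ in $W^{r,\infty}$ on that ball has $L^1$ distance at least $cn^{-r/(s-1)}$ from all sums of $2n$ ridge functions. Extend $g$ with compact support in $2B$ and comparable norm.

By Ref.[14], there is a polynomial $P$ of degree at most $k$ with $|D^\nu(g-P)|\le Ck^{|\nu|-r}$ on $2B$ for $|\nu|<r$. After multiplication by a smooth cut-off equal to $1$ on $B$, the function $g-P$ has $\|\cdot\|_{\alpha,p}$-norm at most $Ck^{\alpha-r}$. For a suitable $k\asymp n^{1/(s-1)}$, the polynomial $P$ is a sum of $n$ ridge functions, as is every $D^mN$. Hence $ck^{-r}\le Ck^{\alpha-r}E_n$, which is (4.2).

For $\gamma\in\{0,1\}$, let $\mathcal A_\gamma$ be the class of activations that are regular at $\theta$ and have $\varphi^{(\gamma)}$ bounded. The main results are the following.

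**Theorem 4.1.** Assume (H1), (H2) and $|m|-\gamma>d/p$. Then for all large $n$,

$$E_n\ge c\,(n\log L_n)^{-\alpha/s}.$$

In particular, $E_n\ge c(n\log n)^{-\alpha/s}$ if $\varphi$ is regular at $\theta$.

**Theorem 4.2.** For each $\gamma\in\{0,1\}$ there is a strictly increasing $\varphi\in\mathcal A_\gamma$, with all derivatives of order at least $\gamma$ bounded, that has the following property. Whenever $s,S,\ell,p$ satisfy $\ell-\gamma<d/p$, every polynomial of degree at most $k$ lies in the $W^{\ell,p}(S)$-closure of $\mathcal N_n$ for

$$n=4\binom{k+s-1}{s-1}+\gamma.$$

Combining these theorems with (4.1), (4.2) and Jackson's theorem gives the transition.

**Corollary 4.3.** Let $s\ge2$ and $\gamma\in\{0,1\}$.

(i) If $|m|-\gamma>d/p$, every $\varphi\in\mathcal A_\gamma$ satisfies $c(n\log n)^{-\alpha/s}\le E_n\le Cn^{-\alpha/s}$ for large $n$.

(ii) If $|m|-\gamma<d/p$, the activation of Theorem 4.2 satisfies $E_n\asymp n^{-\alpha/(s-1)}$, and no activation has a smaller order.

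Both parts apply to the activation of Theorem 4.2. For example, when $\gamma=0$, its exponent for first derivatives on $T$ drops from $\alpha/(s-1)$ to $\alpha/s$ as $p$ passes $s$.

**Proof of Theorem 4.1.** Take $Q$ from Theorem 3.2, and let $\mathcal V$ be the set of functions $\sum_{j=1}^nb_jQ(w_j\cdot x)$. We use Warren's bound [13] in the following form (see Ref.[15]): $K$ real polynomials of degree at most $r$ in $v$ variables take at most $(8erK)^v$ sign vectors in $\{-1,0,1\}^K$.

Fix points $\xi_1,\dots,\xi_K$ with $K\le L^{2s}$. First apply the bound to the at most $nKL^{30}$ affine functions $w_j\cdot\xi_i-t$, where $t$ is a knot of $Q$. Once their signs are fixed, the values $V(\xi_i)$ are polynomials of degree at most $L^{30}+1$ in the $(s+1)n$ parameters of $V\in\mathcal V$. A second application shows that $\mathcal V$ produces at most $\exp(C_1n\log L)$ sign vectors at these points, where $C_1$ depends only on $s$.

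Let $k$ be the least positive integer with $K=k^s\ge8(C_1n\log L+1)$. Divide the cube $I=[\frac1{2s},\frac3{4s}]^s\subset S$ into $K$ cubes $x_i+[0,h]^s$, where $h=1/(4sk)$. For large $n$ we have $K\le L^{2s}$ and $h\ge8L^{-2}$.

Choose $\chi\in C_c^\infty((0,1)^s)$ with $D^m\chi=1$ on $[1/4,3/4]^s$. For $\varepsilon\in\{-1,1\}^K$ put

$$f_\varepsilon(x)=c_0h^{\ell+\alpha}\sum_{i=1}^K\varepsilon_i\chi\Big(\frac{x-x_i}h\Big).$$

A small constant $c_0$ ensures that $\|D^\nu f_\varepsilon\|_{\alpha,p}\le1$ for all $|\nu|\le\ell$. Let $Z=[3h/8,5h/8]^s$. The sets $tI$ with $0<t\le1/2$ do not meet $I$, and $\kappa$ is supported in $[1-h/8,1]$. Therefore

$$UD^mf_\varepsilon(x_i+z)=c_0h^\alpha\varepsilon_i\qquad(z\in Z).$$

Call $(\varepsilon,z)$ *matched* if some $V\in\mathcal V$ has $\varepsilon_iV(x_i+z)>0$ for at least $3K/4$ indices. This is an open condition on $z$. For fixed $z$, Hoeffding's inequality bounds the proportion of matched $\varepsilon$ by $\exp(C_1n\log L-K/8)<1/2$. By Fubini's theorem, some $\varepsilon$ is unmatched on at least half of $Z$. For $f=f_\varepsilon$ and every $V\in\mathcal V$, it follows that

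$$\|V-UD^mf\|_1\ge\frac{|Z|}2\cdot\frac K4\cdot c_0h^\alpha=ch^\alpha.$$

Now let $N\in\mathcal N_n$. We may assume $\|D^mN-D^mf\|_p\le1$, so that $\|D^mN\|_p\le2$. Apply Theorem 3.2 to $G=D^mN$, with $b_j=c_jw_j^m$. We obtain

$$ch^\alpha\le2e^{-L}+C\|D^mN-D^mf\|_p.$$

The term $2e^{-L}$ is negligible because $h\ge8L^{-2}$. Since $h\asymp(n\log L)^{-1/s}$, the theorem follows. $\square$

**Proof of Theorem 4.2.** We construct $\psi(t)=\varphi(\theta+t)$. Start from

$$\psi_0(t)=\frac{2e^t}{1+2e^t}\quad(\gamma=0),\qquad\psi_0(t)=\log(1+2e^t)\quad(\gamma=1).$$

With $z=2e^t$, induction gives $\psi_0^{(k+\gamma)}(t)=zP_k(z)/(1+z)^{k+1}$, where $P_k$ has integer coefficients and $P_k(0)=1$. Since $P_k(2)$ is odd, $|\psi_0^{(k+\gamma)}(0)|\ge2\cdot3^{-k-1}$. Together with Cauchy's estimates, this shows that $\psi_0$ is regular at $0$. We shall not change it on $[-1,1]$.

*Step 1: the univariate norms.* For each triple $(d,\ell,p)$ with $\ell-\gamma<d/p$, put

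$$\|u\|_*=\sum_{i\le\ell}\|u^{(i)}\|_{L^p([-1,1],\,|t|^{d-1}dt)}.$$

Each of these norms is dominated by one with $p$ rational or infinite. We list the latter in a sequence. We shall use the following fact.

$(*)$ Suppose $u_\lambda\to0$ in $C^\infty(R\setminus\{0\})$, and $|u_\lambda^{(i)}(t)|\le C_i|t|^{\gamma-i}+o(1)$ uniformly for $0<|t|\le1$. Then $\|u_\lambda\|_*\to0$.

For $p<\infty$ this is dominated convergence. For $p=\infty$ it holds because $\ell<\gamma$.

*Step 2: the activation.* Let $\mathcal G$ be the set of smooth nondecreasing $g$ with $g(0)=0$ and $g'\in C_c^\infty(R\setminus\{0\})$. Choose $g_1,g_2,\dots$ in $\mathcal G$ so that every tail of the sequence is dense in $\mathcal G$ for the topology of $C^\infty[-1,1]$. Choose $a_k>0$ with

$$a_k|g_k^{(i)}(t)|\le2^{-k}|t|^{\gamma-i}\qquad(i\le k,\ t\ne0).$$

With $\lambda_0=1$ and $\lambda_k$ to be chosen, define

$$\psi_k(t)=\psi_{k-1}(t)+a_k\lambda_k^\gamma g_k(t/\lambda_k),\qquad W_\lambda u(t)=\lambda^{-\gamma}u(\lambda t)-\lambda^{-\gamma/2}u(\sqrt\lambda\,t).$$

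Each added term is constant near $+\infty$ and near $-\infty$. Hence $\lambda^{-\gamma}\psi_{k-1}(\lambda\,\cdot)$ converges in $C^\infty(R\setminus\{0\})$ as $\lambda\to\infty$, and $|\psi_{k-1}^{(i)}(t)|\le C_{i,k}\langle t\rangle^{\gamma-i}$. By $(*)$, $\|W_\lambda\psi_{k-1}\|_*\to0$. We may therefore take $\lambda_k\ge2\lambda_{k-1}$ so large that

- $g_k(t/\lambda_k)=0$ for $|t|\le\max(\lambda_{k-1},\sqrt{\lambda_k})$;
- $\|W_{\lambda_k}\psi_{k-1}\|_*\le a_k/k$ for the first $k$ norms.

The sequence $\psi_k$ is eventually constant on every bounded interval. Its limit $\psi$ is smooth and strictly increasing, equals $\psi_0$ on $[-1,1]$, and satisfies $|\psi^{(i)}(t)|\le C_i\langle t\rangle^{\gamma-i}$. On $[-1,1]$,

$$a_k^{-1}W_{\lambda_k}\psi=g_k+a_k^{-1}W_{\lambda_k}\psi_{k-1}.$$

Thus every $g\in\mathcal G$ is a $\|\cdot\|_*$-limit of networks with two units.

Every function in $C_c^\infty(R\setminus\{0\})$ is a difference of two members of $\mathcal G$. By $(*)$, cutting off near $0$ shows that every polynomial divisible by $t^\gamma$ is a $\|\cdot\|_*$-limit of such functions. So four units suffice for such a polynomial.

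*Step 3: several variables.* Let $v$ have positive coordinates and $\|v\|<1$. The image of Lebesgue measure on $S$ under $x\mapsto v\cdot x$ is supported in $[-1,1]$ and has density at most $C_v|t|^{d-1}$. Hence

$$\|u(v\cdot x)\|_{W^{\ell,p}(S)}\le C_v\|u\|_*.$$

These $v$ form an open set, so we can choose $\binom{k+s-1}{s-1}$ of them whose powers $(v\cdot x)^k$ span the forms of degree $k$. By differentiation, their lower powers span the forms of each lower degree. Each direction costs four units. When $\gamma=1$, the constant term needs one more unit, with weight $0$. $\square$

For analytic activations, the quantitative condition at the threshold can be verified almost everywhere.

**Corollary 4.4.** (i) Let $\varphi$ be the logistic function, $\tanh$, $\arctan$, the Gaussian, the error function, softplus, SiLU or GELU. For almost every $\theta$ and all $m,p$, we have $E_n\ge c(n\log n)^{-\alpha/s}$ for all large $n$.

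(ii) Let $\varphi$ be any non-polynomial real analytic function on $R$ satisfying (H2), and let $|m|-\gamma>d/p$. For almost every $\theta$, the same bound holds for infinitely many $n$.

For the logistic function and $\tanh$ this order is known, even with free thresholds [6].

**Proof.** Let $\mathcal K=\{k:|\varphi^{(k)}(0)|\ge e^{-k^2}\}$. In case (i), the Maclaurin series show that $\mathcal K$ contains one of any two consecutive large integers. In case (ii), $\mathcal K$ is infinite. Otherwise $\varphi$ would be entire of order zero with polynomial growth on $R$, hence a polynomial by the Phragmén–Lindelöf principle.

Fix a compact interval $I\ni0$. Choose an open rectangle $\Omega\supset I$ such that $\varphi$ is holomorphic near $\overline\Omega$, and a closed disc $\Delta\subset\Omega$ centred at $0$. Let $k\in\mathcal K$ be large and $i\le k$. Cauchy's estimates give $|\varphi^{(i)}|\le e^{k^2}$ on $\Omega$ and $\max_\Delta|\varphi^{(i)}|\ge e^{-2k^2}$. So $u=k^2-\log|\varphi^{(i)}|$ is nonnegative and superharmonic in $\Omega$, with $\min_\Delta u\le3k^2$.

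Every nonnegative superharmonic function on $\Omega$ satisfies $\int_Iu\le C\min_\Delta u$. By the Riesz decomposition, it suffices to check this for harmonic functions and, uniformly in the pole, for Green functions. Harnack's inequality covers harmonic functions and poles outside a fixed connected neighbourhood of $I\cup\Delta$ that is relatively compact in $\Omega$. For poles in that neighbourhood, the integral is bounded above and the minimum is bounded below.

Consequently, the set of $\theta\in I$ with $|\varphi^{(i)}(\theta)|<e^{-k^5}$ for some $i\le k$ has measure $O(k^{-2})$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies (H1), and also $\log\Gamma_n\le k^5$ whenever $k\in\mathcal K$ is large and $3n\le k$.

Taking $n=\lfloor k/3\rfloor$ in Theorem 4.1 proves (ii). In case (i), $\varphi$ is regular at such $\theta$ and satisfies (H2) for every $\gamma\in R$. So Theorem 4.1 applies for all $m$ and $p$. $\square$

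The univariate count of Ref.[1] has the same critical exponent.

**Theorem 4.5.** Let $s=1$ and $S=[0,1]$ or $[-1,1]$. Assume (H1), $\varphi(t)=O(|t|^\gamma)$ as $|t|\to\infty$, and $m-\gamma>1/p$. Let $H$ be a polynomial of degree exactly $r\ge m$. Then

$$\inf_{N\in\mathcal N_n}\|N^{(m)}-H^{(m)}\|_p=0\quad\text{if and only if}\quad n\ge r-m+1.$$

By contrast, if $\gamma\in\{0,1\}$ and $m-\gamma<1/p$, the activation of Theorem 4.2 needs at most $4+\gamma$ units for every $r$.

**Proof.** Sufficiency follows from the construction in Theorem 2.1 of Ref.[1]. For necessity we reduce to a rank argument, of the kind used for Taylor approximation of monomials in Ref.[16].

Suppose $G_\nu=N_\nu^{(m)}\to H^{(m)}$ in $L^p[0,1]$, with $N_\nu\in\mathcal N_n$. Fix $n'\ge\max(n,m,2)$. Take $\rho$, $U$ and $g$ as above for the index $n'$, with $J=0$. Then $UG_\nu(t)=\mu_\nu(g(t\,\cdot))$, where $\mu_\nu$ has at most $n$ atoms.

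By Hölder's inequality, $t^{1/p}|UG_\nu(t)|$ is uniformly bounded on $(0,1]$, and $UG_\nu$ converges there pointwise to $P=UH^{(m)}$. This is a polynomial of degree exactly $r-m$. Theorem 2.1 gives

$$|\mu_\nu(h)|\le C'[h]_{n'-1,1/p}, \tag{4.3}$$

with $C'$ independent of $\nu$.

Pass to a subsequence along which each atom stays bounded or tends to infinity. Split $\mu_\nu=\mu_\nu'+\mu_\nu''$ accordingly. For suitable $Y_\nu\to\infty$ and fixed $t>0$, (3.4) and (4.3) give

$$\mu_\nu''(g(t\,\cdot))=\mu_\nu\big((1-\rho(\cdot/Y_\nu))g(t\,\cdot)\big)=O(Y_\nu^{1/p-m+\gamma})\to0.$$

Hence $F_\nu(t)=\mu_\nu'(g(t\,\cdot))\to P(t)$ on $(0,1]$. Apply (4.3) to $\rho(y/Y)y^kg^{(k)}(ty)$ with a large fixed $Y$. This shows that each derivative of $F_\nu$ is uniformly bounded on $[0,1]$, so $F_\nu\to P$ in $C^\infty[0,1]$. Therefore

$$\mu_\nu'(y^k)\to a_k:=P^{(k)}(0)/g^{(k)}(0).$$

Here $a_{r-m}\ne0$ and $a_k=0$ for $k>r-m$. The Hankel matrix $(a_{i+j})_{0\le i,j\le r-m}$ is thus nonsingular. It is a limit of matrices of rank at most $n$, so $n\ge r-m+1$. $\square$

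**Remark 4.6.** Theorem 4.1 of Ref.[1] states the error $Ck^{-\alpha/2}$ with $(k+1)(k-|m|+1)$ units, that is, the order $n^{-\alpha/4}$ in every dimension. For $s\le4$ this order follows from (4.1) under (H1). For $s\ge6$ it contradicts (4.2); the count in that proof omits the number of ridge directions. The case $s=5$ is decided, off the borderline, by Corollary 4.3. On $T$, some bounded regular activation attains the stated order if $|m|<5/p$, and none does if $|m|>5/p$.

**Remark 4.7.** Ref.[1] assumes non-vanishing derivatives only up to order $|m|+1$, although its proof divides by those of higher order. Our lower bound fails under that weaker assumption.

To see this, let $\psi_0\in C_c^\infty(R)$ equal $\sum_{i\le\ell+1}t^i$ on $[-1,1]$. Take a sequence $g_k$ in $C_c^\infty((-2,2)\setminus\{0\})$ whose tails are dense in that space for the $C^\ell$ norm. Put $\psi=\psi_0+\sum_ka_kg_k(\cdot/\lambda_k)$. Let $\lambda_k\to0$ so fast that the terms before the $k$-th vanish on $[-\lambda_k,\lambda_k]$, and then let $a_k\to0$ sufficiently fast.

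The function $\psi$ is smooth and bounded. Moreover, $a_k^{-1}\psi(\lambda_kt)$ equals $g_k(t)$ plus a polynomial of degree at most $\ell+1$, up to $o(1)$ in $C^\ell[-1,1]$. Any polynomial of that degree costs $\ell+2$ units. Hence $\ell+3$ units approximate every function in $C^\ell[-1,1]$, and $E_n\le Cn^{-\alpha/(s-1)}$ for $s\ge2$ and all $p$.

**Remark 4.8.** We have not determined the best exponent in the borderline case $|m|-\gamma=d/p$, nor whether the logarithm in Corollary 4.3(i) can be removed.
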